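# Seller Exploration under Platform Entry with General Demand: An Index Criterion and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketplace that imitates its sellers' products puts every discovery on a clock. Seo, Wang, and Parkes proved that a single seller should still follow the Gittins-index policy when demand takes two values and the platform takes over only the higher one. We remove these assumptions and let each product reveal an arbitrary nonincreasing reward path. We first determine exactly which products preserve the index theorem. For the others, the index policy can earn an arbitrarily small fraction of the optimum. We then give an algorithm for every market, running in time $f(\varepsilon)\cdot\mathrm{poly}$, whose loss is at most $\varepsilon$ times the smaller of the optimal seller's revenue and the largest index. It yields a $(1-\varepsilon)$-approximation for every fixed discount factor, and for arbitrary discount factors when profit margins are bounded below. Finally, one additional demand level makes the problem NP-hard, and $f$ cannot be polynomial unless P = NP.

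## 1 Introduction

Large marketplaces observe which third-party products sell well, and sometimes begin selling those products themselves [20]. A seller who launches a product therefore has a limited time in which to profit from it. That time keeps running while the seller tries something else, so the seller faces a restless bandit problem.

Seo, Wang, and Parkes [15] model this interaction as a Stackelberg game. Their analysis rests on their Proposition 2.1, which says that the seller's best response is the Gittins-index policy. The proof needs binary demand: the only product with a running clock is one at its best possible outcome, and the index policy never leaves such a product. A moderately successful product breaks this argument.

This raises two questions. *For which products does the index theorem hold? When it fails, can the seller still compute a nearly optimal response?*

**Our Contributions.** We allow any finite demand distribution, demand-dependent entry times and fees, and partial or gradual entry.

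Theorem 1 gives a necessary and sufficient condition for the index theorem: once a product's reward falls below its launch index, it must never fall again. Proposition 2.1 of [15] is a special case.

Theorem 2, our main result, needs no such condition. It computes a near-optimal response in every market, measured against all adaptive policies. The difficulty is that the seller may hold many products with separate countdowns and return to any of them. We show that quick returns can be replaced by sales made immediately after launch, and that one coarse random clock suffices for all late returns.

Theorem 3 shows that exact optimization is NP-hard, and rules out polynomial dependence on $1/\varepsilon$ unless P = NP.

### 1.1 Related Work

**Index Policies.** The index theorem is due to Gittins and Jones [7]. Our accounting follows the prevailing charges of Weber [17] and the amortization of Kleinberg, Waggoner, and Weyl [9]. Restless bandits [19] are PSPACE-hard in general [12]. Righter and Shanthikumar [13] give conditions for index optimality when arms expire independently. The sufficiency half of Theorem 1 extends the comparison with a rested bandit in [15].

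**Search with Decaying Rewards.** Amanatidis et al. [2] study Weitzman's problem [18] when inspected prizes deteriorate and one prize is collected. They obtain a constant factor from the order-selection prophet inequality, whose sharp constant is now known to be about $0.745$ (Li [11], who also credits concurrent work of Peng and Tang and of Singhal). Section 2.3 transfers this constant to our model. We know of no earlier method that does better here. Related ordering problems are NP-hard [1, 8].

**Approximation Schemes for Stochastic Programs.** Bhalgat, Goel, and Khanna [3] introduced block-adaptive policies. Fu, Li, and Xu [5] applied them to programs with constantly many states, and Segev and Singla [14] obtained efficient schemes by linear programming. Our last step adapts these methods. The new part is the reduction of the seller's problem to constantly many states. Replacing a deterministic clock by random stages is a familiar device in option pricing [4].

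## 2 A Single-Seller Model with General Demand

### 2.1 The Market

**Product Space.** There are $M$ products. Product $j$ has a cost $c_j\ge0$ and a random *reward path*
$$r_j(0)\ge r_j(1)\ge\cdots\ge0 .$$
Paths are independent across products, with known finitely supported distributions. Each possible path is given as a finite list whose last entry repeats forever. All input numbers are rational.

**The Seller's Problem.** In each period the seller offers one product or idles. The first offer of $j$, at time $t_j$, *explores* it: the seller pays $c_j$, earns $r_j(0)$, and learns the path. A *sale* at time $t_j+a$, with *age* $a\ge1$, earns $r_j(a)$. We call the pair $(j,a)$ *sold* or *unsold* according to whether this sale occurs. If $j$ is never explored, then $t_j=\infty$.

Let $\gamma\in(0,1)$ be the discount factor and put $h=1-\gamma$. The utility $u(\pi)$ of a policy is $h$ times its expected discounted profit, and $\mathrm{OPT}$ is the maximum utility. Fix a deterministic optimal policy, and let $\mathrm{Rev}\ge\mathrm{OPT}$ be its utility before costs are deducted.

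**The Platform's Policy.** The platform's commitment is encoded in the paths. Demand $r$, fee $\alpha$, and entry time $T$ give the path that equals $(1-\alpha)r$ at ages below $T$ and zero afterwards. In [15], each product has one such path for good demand, and one constant path for bad demand.

### 2.2 When the Index Policy Is Optimal

Define
$$w_j(\lambda)=\mathbb E\,r_j(0)-c_j-\lambda+\sum_{a\ge1}\gamma^a\,\mathbb E\,(r_j(a)-\lambda)^+ .$$
This is the surplus from exploring $j$ and stopping optimally when every period costs $\lambda$. It is continuous, piecewise linear, and strictly decreasing. Its root $G_j$ is the Gittins index of the unexplored product. An explored product has its current reward as its index, and idling has index zero. The *Gittins-index policy* chooses a largest index, breaking ties in favor of the product offered in the previous period.

**Lemma 1.** *For every policy and all real $\lambda_1,\dots,\lambda_M$,*
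$$u(\pi)=h\,\mathbb E\Big[\sum_j\gamma^{t_j}\big(\lambda_j+w_j(\lambda_j)\big)+\sum_{\text{sold}}\gamma^{t_j+a}\min\{r_j(a),\lambda_j\}-\sum_{\text{unsold}}\gamma^{t_j+a}(r_j(a)-\lambda_j)^+\Big].$$

*Proof.* Split each sale into $\min\{r_j(a),\lambda_j\}$ and its excess over $\lambda_j$. Credit the excesses at all ages to the exploration, and subtract the unsold ones. The exploration is then credited with $r_j(0)-c_j+\sum_{a\ge1}\gamma^a(r_j(a)-\lambda_j)^+$. This quantity is independent of $t_j$ and has mean $\lambda_j+w_j(\lambda_j)$. ∎

If $G_{\max}=\max_jG_j\le0$, the lemma shows that idling is optimal, so assume $G_{\max}>0$. Exploring a product of largest index, and selling it while its reward exceeds that index, gives
$$\mathrm{OPT}\ge hG_{\max}.\tag{1}$$

Call $j$ **settled** if, almost surely, its path is constant from the first age $a\ge1$ at which $r_j(a)<G_j$. Every product of [15] is settled. Its bad path is constant, and its good path is at least $G_j$ until it drops to zero.

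**Theorem 1.**

*(a) If every product is settled, the Gittins-index policy is optimal.*

*(b) If $j$ is not settled, the Gittins-index policy is strictly suboptimal in a market consisting of $j$ and one deterministic settled product. Moreover, no ranking of unexplored products selects an optimal first product in all two-product markets formed from $j$ and settled products.*

*Proof.* We bound all policies, show that the bound is attained, and then treat unsettled products.

**Step 1 (Upper Bound).** Define *capped rewards* by $\bar r_j(0)=G_j$ and $\bar r_j(a)=\min\{r_j(a),G_j\}$ for $a\ge1$. By Lemma 1 with $\lambda_j=G_j$, utility is at most $h$ times the expected discounted capped reward. Equality holds if no reward above $G_j$ goes unsold.

The $i$th sale of $j$ occurs at age at least $i$. Hence, for $\lambda>0$, at most $n(\lambda)=\sum_j\#\{a\ge0:\bar r_j(a)>\lambda\}$ periods have capped reward above $\lambda$. Therefore
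$$u(\pi)\le B:=\mathbb E\int_0^\infty\big(1-\gamma^{n(\lambda)}\big)\,d\lambda .$$

**Step 2 (Attainment).** When the index policy explores $j$, the index $G_j$ is a largest one, and the other indices never rise. The policy thus keeps selling $j$ while $r_j(a)\ge G_j$, and no reward above $G_j$ goes unsold.

If $j$ is settled, its path is constant by the time the policy leaves it. Its $i$th sale therefore has capped reward exactly $\bar r_j(i)$. The policy always takes a largest available capped reward, so it merges the sequences $\bar r_j$ and the zero sequence in nonincreasing order. It attains $B$, which proves (a).

**Step 3 (Necessity).** Let $j$ be unsettled, which implies $G_j>0$. Add a free product with path $(x,0,0,\dots)$, where $0<x<G_j$. Put $\delta(a)=G_j-\bar r_j(a)$. By Lemma 1, offering $j$ forever has utility $U=G_j-h\,\mathbb E\sum_a\gamma^a\delta(a)$.

Starting with the new product earns $hx+\gamma U$. After starting with $j$, it is best to sell $j$ in all periods but at most one. This earns at most $U+h\,\mathbb E\max_{s\ge1}\gamma^s\delta(s)$. The advantage of starting with the new product is therefore at least
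$$h(x-G_j)+h\,\mathbb E\Big[h\sum_a\gamma^a\delta(a)-\max_{s\ge1}\gamma^s\delta(s)\Big].$$
Since $\delta$ is nonnegative and nondecreasing, the bracket is nonnegative. It vanishes only if $\delta$ is zero before some age and constant from that age on. Its expectation is thus positive. For $x$ close to $G_j$, starting with $j$ is strictly suboptimal, yet the index policy does so.

Finally, take a free product with constant reward $z\in(x,G_j)$. In the market $\{j,z\}$ we have $\mathrm{OPT}\ge z+hw_j(z)>z$, so starting with $z$ earns at most $hz+\gamma\,\mathrm{OPT}<\mathrm{OPT}$. In $\{z,x\}$, starting with $x$ earns less than $z$. A ranking would have to put $x$ above $j$, $j$ above $z$, and $z$ above $x$. ∎

The index policy uses only current rewards. Part (a) therefore also holds for a seller who sees current rewards but is not told when the platform will enter.

### 2.3 An Illustration and a Baseline

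Take $n\ge2$ free products, each with demand $2$ with probability $1/n$ and demand $1$ otherwise. Let the platform enter at age $n$ in both cases. Every $G_j$ exceeds $1$, so the index policy abandons low-demand products while unexplored ones remain. Its expected undiscounted reward is at most $4n$, whereas selling each product until entry earns at least $n^2$. As $\gamma\to1$, it earns at most a $4/n$ fraction of the optimum.

A constant factor follows by the method of [2]. Discard products with $G_j\le0$, and let $\kappa_j$ be $\bar r_j$ evaluated at an independent age that equals $a$ with probability $h\gamma^a$. Then $\Pr(\max_j\kappa_j\le\lambda)=\mathbb E\,\gamma^{n(\lambda)}$, so $\mathbb E\max_j\kappa_j=B$. By [11, Theorems 1 and 3], one can compute in polynomial time an order and thresholds such that accepting the first $\kappa_j$ to meet its threshold yields at least $0.745\,\mathbb E\max_j\kappa_j$. By Lemma 1, the seller earns the same amount by offering each product in turn while its capped reward meets its threshold.

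## 3 Finding a Near-Optimal Seller Policy

We now allow arbitrary products and let the loss be arbitrarily small. Put $\Lambda=\min\{\mathrm{Rev},G_{\max}\}$.

**Theorem 2.** *Given any market and $\varepsilon\in(0,1)$, one can compute a randomized policy $\pi$ and a number $\hat v$ with*
$$u(\pi)\ge\mathrm{OPT}-\varepsilon\Lambda,\qquad|\hat v-\mathrm{OPT}|\le\varepsilon\Lambda .$$
*The computation, and each decision of $\pi$, takes time $f(\varepsilon)$ times a fixed polynomial in the input length. The function $f$ depends only on $\varepsilon$.*

By (1), running the algorithm with accuracy $\varepsilon h$ gives utility at least $(1-\varepsilon)\mathrm{OPT}$. This is an efficient polynomial-time approximation scheme for every fixed $\gamma$. We also get such a scheme with $\gamma$ as part of the input whenever the margin $\mathrm{OPT}/\mathrm{Rev}$ is bounded below, for example when exploration is free.

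*Proof.* There are five steps:

1. Restrict to policies that collect very high rewards immediately.
2. Define a game that replaces all countdowns by one random clock.
3. Convert game policies into seller policies.
4. Convert an optimal seller policy into a game policy.
5. Solve the game.

**Step 1 (Commitment).** Let $R_t$ be the reward at time $t$. With a common $\lambda>0$, Lemma 1 reads
$$u(\pi)=\lambda+h\,\mathbb E\Big[\sum_j\gamma^{t_j}w_j(\lambda)-\sum_{t\notin\{t_1,\dots,t_M\}}\gamma^t(\lambda-R_t)^+-\sum_{\text{unsold}}\gamma^{t_j+a}(r_j(a)-\lambda)^+\Big].\tag{2}$$
Let $\lambda_0\in(0,G_{\max})$ solve the piecewise linear equation $h\sum_jw_j(\lambda)^+=\lambda$. We claim that
$$\lambda_0\le\mathrm{OPT}\le2\lambda_0.\tag{3}$$

The upper bound follows from (2). For the lower bound, explore the products with $w_j(\lambda_0)>0$ in a fixed order, selling each while its reward exceeds $\lambda_0$. Let $q_j=1-\mathbb E\gamma^{\tau_j}$, where $\tau_j$ is the number of periods this takes for $j$, and let $Q=\prod_j(1-q_j)$. The utility is
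$$\sum_j\big(hw_j(\lambda_0)+\lambda_0q_j\big)\prod_{i<j}(1-q_i)\ge Q\lambda_0+(1-Q)\lambda_0=\lambda_0 .$$

Set $L=\min\{G_{\max},6\lambda_0/\varepsilon\}$ and $d_j=\#\{a\ge1:r_j(a)>L\}$, which may be infinite. A policy is *committed* if it follows each exploration of $j$ by $d_j$ sales of $j$, called the *forced run*. We show that commitment loses at most $\varepsilon\Lambda/2$.

Simulate the optimal policy, making its explorations in the same order. Keep the time of the first exploration. If $j$ follows $i$, explore $j$ at time $\hat t_j=\max\{t_j,\hat t_i+d_i+1\}$. Outside explorations and forced runs, sell the best explored product.

In each of these remaining periods, both policies have explored the same products, and the optimal policy is not exploring. Each product is no older under the new policy, so the new policy earns at least as much. Hence, at $\lambda=L$, the second sum in (2) does not increase and the third becomes zero. The loss is at most
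$$h\sum_jw_j(L)^+\;\mathbb E\big[\gamma^{t_j}-\gamma^{\hat t_j}\big].\tag{4}$$

If $L=G_{\max}$, this is zero. Otherwise it is at most $\lambda_0\le\varepsilon G_{\max}/6$, and it remains to compare it with $\mathrm{Rev}$. Induction along the exploration order gives
$$\gamma^{t_j}-\gamma^{\hat t_j}\le H:=\sum_i\gamma^{t_i+1}(1-\gamma^{d_i})=h\sum_i\sum_{a=1}^{d_i}\gamma^{t_i+a}.$$
Pairs sold by the optimal policy contribute at most $\mathrm{Rev}/L$ to $\mathbb EH$. By (2) at $\lambda_0$ and (3), its unsold pairs contribute at most $\lambda_0/(L-\lambda_0)\le2\,\mathrm{Rev}/L$. So (4) is at most $3\lambda_0\mathrm{Rev}/L=\varepsilon\,\mathrm{Rev}/2$.

Since $\varepsilon^2L/12\le\varepsilon\lambda_0/2\le\varepsilon\Lambda/2$, it suffices to optimize over committed policies within $\varepsilon^2L/12$. Rescale so that $L=1$. We obtain error $O(\eta)$ for any small $\eta$ with $1/\eta$ an integer. Constants in $O(\cdot)$ are absolute, and *bounded* means bounded by a function of $\eta$.

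**Step 2 (The Clock Game).** Let $\tilde r_j(a)$ be $\min\{r_j(a),1\}$ rounded down to a multiple of $\eta$, and put $m_j=1+w_j(1)$. Give an exploration the payoff $m_j$ and a sale the payoff $\tilde r_j(a)$, weighted by $h\gamma^t$. Call the expected total the *score*. By Lemma 1, a committed policy's utility is at least its score and exceeds it by at most $\eta$.

The *clock game* has parameters $\nu,K,\Delta$. Each period ends with a *tick* with probability $\nu$, independently of everything else. The *phase* $k(t)$ is the number of ticks before period $t$. Payoffs in phase $k$ have weight $h\beta^k$, where $\beta=1-h/\nu$, and the game ends on reaching phase $K$.

The player keeps a table $e(0),\dots,e(K-1)$, initially zero. In phase $k$ there are two kinds of move.

- *Wait* for one period, with payoff $e(k)$.
- *Explore* an unused product $j$ for one period, with payoff $m_j$. The path is revealed, and for every $k'\ge k$ the table is updated by
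$$e(k')\leftarrow\max\big\{e(k'),\ \tilde r_j\big(\lceil(k'-k)/\nu\rceil+2\Delta\big)\big\}.$$
The forced run follows, paying $1$ per period. The player may then make an *optional run*, collecting $\tilde r_j(d_j+1),\tilde r_j(d_j+2),\dots$. This run ends when the player chooses, or at the first tick within it.

In both the market and the game, the weights have expected sum at most $1$, and $h\sum_jw_j(1)^+\le1$. We use the following consequence repeatedly.

> $(\ast)$ From any point on, positive weighted payoffs have expected sum at most $2$. Hence, under a policy of nonnegative value, absolute weighted payoffs have expected sum at most $4$.

In the market the bound $2$ holds on every sample path. Put $N=\lceil1/(\eta h)\rceil$, so that $hN\le2/\eta$. Market payoffs from time $N$ on contribute at most $2\gamma^N\le2\eta$.

Let $\theta_1=\eta^3$, $\theta_{i+1}=\theta_i^6$, and $h_0=\theta_{1+1/\eta}$. If $h>h_0$, then $N$ is bounded. The game with $\nu=1$, $K=N$, $\Delta=0$ is then the score maximization problem cut off at time $N$, and we go directly to Step 5.

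Otherwise we use one game for each $\theta\in\{\theta_1,\dots,\theta_{1/\eta}\}$, with
$$\nu=h/\theta^5,\qquad\Delta=\lceil\theta^2/h\rceil,\qquad K=\lceil3\nu N\rceil .$$
Here $K$ is bounded. Continue the ticks past the end of the game, and let $\mathcal T$ be the event that
$$|t-k(t)/\nu|\le\Delta\tag{5}$$
for all $t\le5N$. Kolmogorov's inequality gives $\Pr(\mathcal T^c)\le5N/(\nu\Delta^2)=O(\eta^2)$. On $\mathcal T$, the game ends after time $2N$ and by time $5N$. Whenever (5) holds and $t\le5N$,
$$\beta^{k(t)}/\gamma^t=\exp\big(O(\theta^2+\theta^5/\eta)\big)=1\pm O(\eta).\tag{6}$$

**Step 3 (From the Game to the Market).** Take a game policy of value $v\ge0$. The seller draws the ticks and follows this policy, selling the best explored product whenever it waits. When the game ends or (5) first fails, the seller completes any forced run and idles forever.

Before that time, a product explored in phase $k_j$ has age at most $(k-k_j)/\nu+2\Delta$ in phase $k$. Each wait is therefore matched by a market payoff of at least $e(k)$. All other payoffs agree. By $(\ast)$ and (6), changing the weights costs $O(\eta)$, and stopping early costs at most $2\Pr(\mathcal T^c)$. The resulting committed policy has score at least $v-O(\eta)$.

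**Step 4 (From the Market to the Game).** Let $\pi$ be a deterministic committed policy of maximum score. We ignore its actions from time $N$ on, and show that one of the games has value at least its score minus $O(\eta)$.

The age ranges $(\theta_{i+1}/h,\theta_i/h]$ are disjoint. For some $\theta=\theta_i$, sales in that range therefore contribute at most $\eta$ to the score. Fix this $\theta$ and put $W=\lfloor\theta^6/h\rfloor\ge1$. Call an unforced sale *young* if its age is at most $W$, and *old* if its age exceeds $\theta/h$. We give up the payoffs of all other unforced sales.

*The schedule.* Let $Y_j$ be the number of young sales of $j$. When $j$ is explored, draw $n_j$, with fresh randomness, from the conditional law of $Y_j$ given the history of $\pi$ including the path of $j$. The player simulates $\pi$ as follows.

- An exploration and its forced run are copied, and followed by an optional run of $n_j$ periods. If a tick cuts the optional run short, its remaining periods are spent waiting.
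- A young sale is skipped and takes no time.
- Any other period becomes one wait.

The timing of this schedule is independent of the ticks. Write $t'$ for the game time corresponding to a market time $t$ that is not skipped.

*The drift.* Put $X(t)=\sum_{t_j<t}(n_j-Y_j)$ and $X^*=W+\max_{t\le N}|X(t)|$. Outside forced runs, $t'-t$ equals $\sum_{t_j<t}n_j$ minus the number of young sales before $t$. Products explored before $t$ have at most $W$ young sales still to come. During a forced run, $t'-t$ keeps the value it had at the exploration. Hence $|t'-t|\le X^*$. We claim that
$$\mathbb EX^*=O(\sqrt{NW}).\tag{7}$$

Let $x_b$ and $y_b$ be the sums of $n_j$ and of $Y_j$ over products explored in the window $[bW,(b+1)W)$. The sales counted by $y_b$ occupy distinct periods of $[bW,(b+2)W)$, so $y_b\le2W$.

Given the history through the drawing of $n_j$, the later $n_i$ in its window have the same expected sum as the corresponding $Y_i$, which is at most $2W$. Since $n_j\le W$,
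$$\mathbb Ex_b^2\le2\,\mathbb E\sum_jn_j\Big(n_j+\sum_{i\text{ later}}n_i\Big)\le6W\,\mathbb Ex_b\le12W^2 .$$

The difference $x_b-y_b$ has mean zero given the history before $bW$, and is determined before $(b+2)W$. The even windows thus form a martingale difference sequence, and so do the odd windows. There are $O(N/W)$ windows, so Doob's inequality bounds the expected largest absolute partial sum by $O(\sqrt{NW})$. Within a window, $X$ moves by at most $\big(\sum_b(x_b^2+y_b^2)\big)^{1/2}$, whose expectation is also $O(\sqrt{NW})$. This proves (7).

Let $\mathcal G=\mathcal T\cap\{X^*\le\Delta\}$. Since $\sqrt{NW}/\Delta=O(\theta/\sqrt\eta)$, we have $\Pr(\mathcal G^c)=O(\eta^2)$. Before each exploration, the player checks that $|t'-t|\le\Delta$ and that (5) has held so far. If the check fails, the player waits forever. We now compare the three kinds of payoff.

*Explorations and forced runs.* Every exploration performed has its market weight up to a factor $1\pm O(\eta)$. Explorations are omitted only outside $\mathcal G$. By $(\ast)$, the loss on explorations is $O(\eta)$. All other game payoffs are nonnegative, so we may count them only on $\mathcal G$. There, forced sales keep their payoffs and, up to a factor $1\pm O(\eta)$, their weights. Their loss is also $O(\eta)$.

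*Young sales.* Put
$$Z=h\sum_j\gamma^{t_j}\sum_{i=1}^{n_j}\tilde r_j(d_j+i).$$
Replacing $n_j$ by $Y_j$ does not change $\mathbb EZ$. The $i$th young sale of $j$ has age at least $d_j+i$, so $\mathbb EZ$ is at least the score from young sales.

Since $Z\le h(N+X^*)$, we have $\mathbb E[Z;\mathcal G^c]=O(\eta)$. A tick cuts a given optional run with probability at most $\nu W\le\theta$, which costs at most $\theta hN=O(\eta)$ in total. Finally, $d_j+n_j\le W$ whenever $n_j>0$. On $\mathcal G$, each period of the run therefore has weight at least $(1-O(\eta))h\gamma^{t_j}$. The optional runs recover the score from young sales up to $O(\eta)$.

*Old sales.* On $\mathcal G$, an old sale at time $t$ becomes a wait in some phase $k$, with the same weight up to a factor $1\pm O(\eta)$. For each product $j$ explored earlier, in phase $k_j$,
$$\lceil(k-k_j)/\nu\rceil+2\Delta\le t'-t_j'+4\Delta\le t-t_j+6\Delta .$$
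So the wait pays at least $\tilde r_j(t-t_j+6\Delta)$.

Fix a level $\ell\in\{\eta,2\eta,\dots,1\}$ and let $T_j=\#\{a\ge1:\tilde r_j(a)\ge\ell\}$. Let $I$ be the union of the intervals $(t_j,\ t_j+T_j-6\Delta]$ over explored products with $T_j>\theta/h$. If $t\in I$, the wait pays at least $\ell$. An old sale worth at least $\ell$ at a time outside $I$ lies within $6\Delta$ after the end of a component of $I$.

Each component has length at least $\theta/(2h)$, so at most $2hN/\theta$ components end before $N$. These exceptional sales therefore have total weight at most $6h\Delta\cdot2hN/\theta=O(\eta)$. Summing over the $1/\eta$ levels, each of height $\eta$, bounds the loss on old sales by $O(\eta)$.

**Step 5 (Solving the Game).** The state $s=(k,e)$ takes boundedly many values and never decreases coordinatewise. Let $V(s,A)$ be the optimal value when $A$ is the set of unused products and no run is in progress. Put $s^+=(k+1,e)$. Planning an optional run of $n$ periods from $s$ is worth
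$$V(s,A)+\sum_{i=1}^n(1-\nu)^{i-1}\Big[h\beta^k\,\tilde r_j(d_j+i)+\nu\big(V(s^+,A)-V(s,A)\big)\Big].$$
The bracket is nonincreasing in $i$. It is therefore optimal to continue exactly while $\tilde r_j$ meets a threshold depending only on $(s,A)$.

An exploration is thus specified by a product and a *mode*, meaning a map from states to thresholds in $\{0,\eta,\dots,1,\infty\}$. There are boundedly many modes. The expected payoff and final-state distribution of each such move can be computed by a recursion over the listed ages, with geometric sums for the constant tails. Also, a stationary policy that waits keeps waiting until the next tick.

Lemma 2 in Appendix A applies to this process, with waiting until the next tick as its passing move. For each game it gives a policy of nonnegative value within $O(\eta)$ of optimal. Let $\hat v$ be the largest value found, and convert that policy to a seller policy. By Steps 2–4, both $\hat v$ and the resulting utility are within $O(\eta)$ of the best committed utility. Taking $\eta$ to be a small multiple of $\varepsilon^2$ completes the proof. ∎

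## 4 Computation and Complexity

The approximation in Theorem 2 is needed even under the simplest platform policy of [15].

**Theorem 3.** *Consider markets with zero costs, zero fees, and global entry time $T=2$ on every product with positive demand.*

*(a) Computing $\mathrm{OPT}$ is NP-hard when each product has three demand levels, one of which is zero.*

*(b) With arbitrary finite demand distributions, $\mathrm{OPT}$ cannot be approximated within $\varepsilon\,\mathrm{OPT}$ in time polynomial in the input length and $1/\varepsilon$, unless P = NP.*

Here $\mathrm{Rev}=\mathrm{OPT}$, so (b) rules out a polynomial $f$ in Theorem 2.

*Proof.* We construct a market in which the value of an exploration order is a midpoint sum of a convex function.

**Step 1 (Partition Problem).** We are given positive integers $s_0,\dots,s_M,m,b$ with $S:=\sum_{j\ge1}s_j=mb$, and with $5/4\le s_j/s_0\le3/2$ and $s_j\le b$ for $j\ge1$. We must decide whether $s_1,\dots,s_M$ split into $m$ groups of sum $b$.

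This problem is strongly NP-hard. Given an instance of 3-Partition [6], add the target to every number and take $s_0$ to be the original target. It is also NP-hard for $m=2$. Given an instance of equal-cardinality Partition [6], add five times the original total to every number and take $s_0$ to be four times that total.

**Step 2 (The Market).** Set $h=1/(256S^4)$. Product $j$ has demand

- $kb-s_j/2$ with probability $s_j/(4S\gamma)$, for each $k=1,\dots,m-1$;
- $J_j$ with probability $p_j=(s_j/s_0-1)/\gamma$;
- zero otherwise.

The listed probabilities sum to at most $3/(4\gamma)<1$. Choose $J_j$ so that $\mathbb E\,r_j(0)+\gamma p_jJ_j=s_j/h$. Then $J_j\ge2S$. For $m=2$ there are three demand levels.

After exploring $j$, the seller either sells it once or loses it. If the remaining products are worth $v$, starting with $j$ is worth
$$F_j(v)=h\,\mathbb E\,r_j(0)+\gamma\,\mathbb E\max\{hr_j(0)+\gamma v,\ v\}=v+hw_j(v).$$
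These maps are increasing. By induction, $\mathrm{OPT}$ is the largest value at $0$ of a composition of $F_1,\dots,F_M$ in some order.

Let $\Phi(x)=\sum_{k=1}^{m-1}(kb-x)^+$. On $[0,2S]$,
$$F_j(v)=v+s_j+h\psi_j(v),\qquad\psi_j(v)=-\frac{s_jv}{s_0}+\frac{s_j}{4S}\,\Phi\Big(v+\frac{s_j}2\Big).$$
On this interval $|\psi_j|\le4S$, and $\psi_j$ is $2$-Lipschitz.

**Step 3 (The Gap).** Number the products in the order in which their maps are applied, and put $S_i=s_1+\dots+s_i$. By induction, the $i$th iterate lies in $[0,2S]$ and within $4Shi$ of $S_i$. The final value is therefore within $8S^3h^2=h/(32S)$ of $S+h\sum_i\psi_i(S_{i-1})$.

The sum $\sum_is_iS_{i-1}=(S^2-\sum_is_i^2)/2$ does not depend on the order. Let $\delta_k$ be the distance from $kb$ to the nearest of $S_0=0,S_1,\dots,S_M$. The midpoint rule is exact for $(kb-x)^+$ except on the interval containing $kb$, where it falls short by $\delta_k^2/2$. Thus
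$$\sum_is_i\,\Phi\Big(S_{i-1}+\frac{s_i}2\Big)=\int_0^S\Phi(x)\,dx-\frac12\sum_k\delta_k^2 .$$

The value of the order is consequently within $h/(32S)$ of $V_0-\frac h{8S}\sum_k\delta_k^2$, for an explicit rational $V_0$ independent of the order. The $\delta_k$ are integers, and they can all vanish exactly when a partition exists. So $\mathrm{OPT}\ge V_0-h/(32S)$ on yes-instances and $\mathrm{OPT}\le V_0-3h/(32S)$ on no-instances. This proves (a). Since $\mathrm{OPT}\le2S$, the relative gap is $\Omega(S^{-6})$, and strong NP-hardness gives (b). ∎

## 5 Discussion

The index characterization of [15] extends to exactly those products whose reward, once below the launch index, never falls again. Outside this class the seller's exact best response is NP-hard, already with three demand levels. A near-optimal response can still be computed for arbitrary demand and entry schedules.

The results have limits. The function $f$ is very large, so Theorem 2 is a complexity result and not a practical procedure. Its error can be large relative to $\mathrm{OPT}$ when $\gamma$ is close to $1$ and costs also nearly cancel revenue. We do not know whether a multiplicative scheme exists in that regime, where the factor $0.745$ of Section 2.3 still applies. We have also not treated the platform's optimization over these richer policies, or markets with several sellers.

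## A Deferred Analysis for Section 3

This appendix uses the block method of [3, 5], together with guessing and assignment rounding in the manner of [10, 14, 16]. We give a proof because our expected payoffs can be negative, which [5] excludes.

Consider a process with $M$ single-use items and at most $n$ partially ordered states. In a nonterminal state $s$ the player may *pass*, receiving a nonnegative payoff and moving to a fixed higher state. The player may instead take an *action*, using an item in one of at most $n$ modes. The action has payoff $\rho$, moves to each $s'>s$ with probability $q(s')$, and otherwise stays at $s$. These numbers are given, and depend only on the state, item, and mode.

**Lemma 2.** *Suppose that, from every state and set of items and under every policy, positive payoffs have expected sum at most $2$. Then a policy of nonnegative value within $O(\eta)$ of optimal can be computed, together with its value, in time $f(n,\eta)$ times a fixed polynomial in the input length.*

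*Proof.* Here *bounded* means bounded in terms of $n$ and $\eta$. Put $\zeta=\eta/n$, $C=5n/\zeta$, and $\xi=\eta/C^2$. For an action, write $q=\sum_{s'}q(s')$ and call $|\rho|+q$ its *mass*.

A *plan* is a rooted tree labeled by states, with terminal states at the leaves. A pass node has one child. A *block* node with label $s$ has a list of actions and one child for each $s'\ge s$. The list is executed until the state changes or the list ends, and play moves to the corresponding child. No item may appear twice on a root-to-leaf path.

**Step 1 (A Small Plan).** The optimal value $V(s,A)$ lies in $[0,2]$ and is monotone in the item set $A$. While the state remains $s$, an optimal stationary deterministic policy takes a fixed sequence of actions and then passes.

Keep the actions reached with probability at least $\zeta$, and pass after them. This loses at most $2\zeta$. The kept actions satisfy $\sum q\le1/\zeta$. They also satisfy $\sum|\rho|\le4/\zeta$, because the optimal value is nonnegative.

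Let $A_i$ be the item set left after action $i$. Cut the sequence greedily into blocks with two properties:

- each block is *single* (one action) or *light* ($\sum q\le\xi$);
- within a block, each $V(s',A_i)$ varies by at most $\zeta$.

This gives $O(1/(\zeta\xi)+n/\zeta)$ blocks. On a state change, continue recursively with the item set left at the end of the current block, losing at most $\zeta$.

A path visits at most $n$ states. We obtain a plan of bounded size, within $3\eta$ of optimal, with mass at most $C$ on each path.

**Step 2 (Signatures).** The *signature* of a plan lists, for each block, the sums of $\rho^+$, of $\rho^-$, and of each $q(s')$. For single blocks it also lists the number of actions.

Consider any plan on the same tree whose signature is within $\xi$ of that of Step 1, in the $\ell_1$ norm. Its single blocks still have one action, its light blocks have $\sum q\le2\xi$, and its paths have mass at most $2C$. Its value at a block node $v$ with label $s$ satisfies
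$$U(v)=U(v_s)+\sum_iQ_i\Big[\rho_i+\sum_{s'>s}q_i(s')\big(U(v_{s'})-U(v_s)\big)\Big],\qquad Q_i=\prod_{l<i}(1-q_l).$$

Define $\tilde U$ by the same recursion with every $Q_i$ replaced by $1$. Both recursions add a payoff to a convex combination of the children's values, so $U$ and $\tilde U$ are $O(C)$ in absolute value. Since $1-Q_i\le2\xi$, the error introduced at a block is $O(\xi C)$ times its mass. Hence $|U-\tilde U|=O(\xi C^2)=O(\eta)$ at the root.

The value $\tilde U$ depends only on the signature, and changes by $O(\xi C)$ between two such plans. Every such plan is therefore within $O(\eta)$ of optimal.

**Step 3 (Matching the Signature).** Enumerate the tree, including which blocks are single. Each item must be placed at a set of pairwise incomparable block nodes, with a mode at each. It has boundedly many placements, including the empty one. Each placement contributes a nonnegative vector, of bounded dimension $D$, to the signature. The vectors used in Step 1 have total $\ell_1$ norm at most a bounded number $C'\ge1$.

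Put $\sigma=\xi/6$, $b_0=1$, $P_i=\lceil C'/b_i\rceil$, and $b_{i+1}=\sigma/(P_i+2D)$. For some $i\le C'/\sigma$, the used vectors with norms in $(b_{i+1},b_i]$ have total norm at most $\sigma$. Call vectors above this range *large*, and vectors below it *small*. Enumerate the following, for which there are boundedly many choices:

- the index $i$ and the number $P\le P_i$ of large vectors used;
- an approximation of each large vector within $\sigma/P_i$, called a *slot*;
- the sum of the small vectors, within $\sigma/D$ in each coordinate.

Form a linear program that distributes each item over its small vectors and the slots it can fill within $\sigma/P_i$. Each slot must receive total weight one. The small vectors must match the enumerated sum within $\sigma/D$ in each coordinate. For the correct choices the program is feasible.

A vertex solution has at most $M+P+2D$ positive variables, so at most $P+2D$ items are split. By Hall's theorem, its support contains a matching that covers all slots. Use this matching, keep the unsplit small placements, and leave all other items unused. The discarded fractional small vectors have total norm at most $(P+2D)b_{i+1}\le\sigma$.

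The signature error is at most $2\sigma$ from the slots, $2\sigma$ from the small sum, $\sigma$ from the omitted range, and $\sigma$ from rounding. The total is at most $\xi$, as Step 2 requires. Evaluate all plans found, together with the plan that always passes, and return the best. ∎
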